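\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Learning Rates for Deep Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of S.-B. Lin states that empirical risk minimization (ERM)
on certain nets with two hidden layers learns Lipschitz functions at a
near optimal rate, and learns spatially sparse ones faster. We give a
short and self-contained proof. One telescoping identity, which
expands a step function in indicators of orthants, controls both the
expressivity and the capacity of the nets. The rates then follow from
Markov's inequality and a union bound. No VC theory, symmetrization,
chaining or concentration theorem is used. The proof needs no
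regularity of the second activation function and no upper bound on the
inner weights, and it weakens the condition on the sample size. It
also avoids two faulty steps of the original argument.
\end{abstract}

\section{Introduction}\label{Sec.Intro}

A learning rate for a family of neural networks rests on two facts.
The family must be expressive enough to contain a good approximant of
the target, and its capacity must be small enough that a poor net
rarely fits the data. Lin \cite{Lin} studied both questions for nets
with a Heaviside first hidden layer and a sigmoidal second one. His
main theorem concerns an $r$-Lipschitz regression function on
$[0,1]^d$ that is supported on $s$ out of $N^d$ congruent cubes. It
says that ERM with $m$ samples attains, up to a logarithmic factor,
the rate
$$
   m^{-\frac{2r}{2r+d}}\left(\frac{s}{N^d}\right)^{\frac d{2r+d}}.
$$

The argument in \cite{Lin} builds a neuron for each small cube and
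counts the cubes that meet the support. It then estimates covering
numbers layer by layer, starting from VC dimensions, and bounds two
sample errors by two different concentration inequalities.

In this paper we prove the theorem from first principles by working
with orthants instead of cubes. The indicator of an orthant is nearly
a single second-layer neuron. Conversely, every second-layer neuron is
exactly a combination of at most $3^d$ such indicators, whatever its
weights and activation function. The layers therefore drop out of the
analysis at the first step. Rounding the coefficients and the corners
of the orthants sorts the nets into finitely many groups, and Markov's
inequality rules out each group that contains a poor net.

Section \ref{Sec.Exp} treats expressivity and capacity, and Section
\ref{Sec.Rate} states the learning rates. Section \ref{Sec.Related}
compares the proof with earlier ones and gives the sources of its
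ingredients, and Section \ref{Sec.Concl} concludes. The proofs are in
Appendices A--C.

\section{Expressivity and Capacity}\label{Sec.Exp}

Write $\mathbb I^d=[0,1]^d$ and $x=(x^{(1)},\dots,x^{(d)})$. Let
$\chi_A$ be the indicator of a set $A$, let
$\sigma_0=\chi_{[0,\infty)}$, and let $\sigma:\mathbb R\to[0,1]$ be
any function. As in \cite{Lin}, $\Phi_{n,2d}$ is the set of nets
\begin{align}\label{net}
  g(x)=\sum_{j=1}^{n^d}c_j\,\sigma\Big(b_j
   &+\sum_{\ell=1}^d\alpha_{j,\ell}\,\sigma_0(x^{(\ell)}+\beta_{j,\ell})\nonumber\\
   &+\sum_{\ell=1}^d\alpha'_{j,\ell}\,\sigma_0(x^{(\ell)}+\gamma_{j,\ell})\Big)
\end{align}
on $\mathbb I^d$ with $|c_j|\le\mathcal C_n$, $|b_j|\le\mathcal B_n$,
$|\alpha_{j,\ell}|,|\alpha'_{j,\ell}|\le\Xi_n$ and arbitrary real
$\beta_{j,\ell},\gamma_{j,\ell}$.

\subsection{Orthant approximation for deep nets}

Order $\mathbb I^d$ coordinatewise. For $a\in\mathbb I^d$, let $H_a$
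be the indicator of the orthant $\{x\in\mathbb I^d:x\ge a\}$. Suppose
that $L>0$ and $\varepsilon\ge0$ satisfy
\begin{equation}\label{L}
  \sigma(t)\ge1-\varepsilon\ \text{ for } t\ge L,\qquad
  \sigma(t)\le\varepsilon\ \text{ for } t\le-L.
\end{equation}
Define the neuron
\begin{align*}
  N_a(x):=\sigma\Big(&L\,\sigma_0(x^{(1)}+1)\\
  &+2L\sum_{\ell=1}^d\big[\sigma_0(x^{(\ell)}-a^{(\ell)})
        -\sigma_0(x^{(\ell)}+1)\big]\Big).
\end{align*}
It has the form required in (\ref{net}), with bias $0$ and inner
weights of modulus at most $2L$. On $\mathbb I^d$ the argument of
$\sigma$ equals $L-2L\cdot\#\{\ell:x^{(\ell)}<a^{(\ell)}\}$. Hence
\begin{equation}\label{neuron}
   |N_a-H_a|\le\varepsilon\quad\text{on }\mathbb I^d.
\end{equation}

A \emph{grid} is a product $T=T_1\times\dots\times T_d$ of finite sets
with $0\in T_\ell\subset[0,1]$. Two points of $T$ are \emph{neighbors}
if they differ in just one coordinate $\ell$, where they are
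consecutive elements of $T_\ell$. Let $[x]$ be the largest point of
$T$ with $[x]\le x$. The \emph{cell} of $a\in T$ is
$\{x\in\mathbb I^d:[x]=a\}$, and a \emph{step function on $T$} is a
function on $\mathbb I^d$ that is constant on every cell. The
following classical identity, proved in Appendix A, will be used
twice.

\begin{proposition}\label{P.step}
Every step function $v$ on a grid $T$ can be written as
$v=\sum_{a\in T}u_aH_a$, where $u_0=v(0)$ and
$$
  |u_a|\le2^{d-1}\max_{p,p'\ \mathrm{neighbors}}|v(p)-v(p')|
  \quad\text{for } a\ne0 .
$$
In particular, $|u_a|\le2^d\sup|v|$ for all $a\in T$.
\end{proposition}

\subsection{Sparse approximation for deep nets}

For $r,c_0>0$, the class $Lip^{(r,c_0)}$ consists of the functions on
$\mathbb I^d$ with $|f(x)-f(x')|\le c_0\|x-x'\|^r$ for all $x,x'$,
where the norm is Euclidean. Divide $\mathbb I^d$ into $N^d$ cubes of
side $1/N$, and let $1\le s\le N^d$. The subclass $Lip^{(N,s,r,c_0)}$
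consists of those $f$ that vanish outside a union $S$ of at most $s$
of these cubes.

The next proposition, also proved in Appendix A, expresses smoothness
and sparseness in one pointwise bound. Put
$C_0:=2^{d-1}(2\sqrt d)^rc_0$.

\begin{proposition}\label{P.approx}
Let $f\in Lip^{(r,c_0)}$ with $|f|\le M$. If (\ref{L}) holds,
$\Xi_n\ge2L$ and $\mathcal C_n\ge M$, then some $h\in\Phi_{n,2d}$
satisfies $|h|\le M+Mn^d\varepsilon$ and
\begin{equation}\label{approx}
  |f-h|\le C_0n^{-r}\chi_{\{f\ne0\}}+Mn^d\varepsilon
  \quad\text{on }\mathbb I^d.
\end{equation}
\end{proposition}

The main term in (\ref{approx}) vanishes wherever $f$ does. So there
are no cubes to count, and $n$ need not be large compared with $N$.

\subsection{Covering number of deep nets}

Let $\mu$ be a Borel probability measure on $\mathbb I^d$. We say that
a set $P$ of functions has \emph{width at most $\tau$} if there is a
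measurable function $w$ with $\int w\,d\mu\le\tau$ and
$$
   |g(x)-g'(x)|\le w(x)\quad\text{for all } g,g'\in P,\ x\in\mathbb I^d.
$$
Let $\mathcal N(\tau,\mu)$ be the least number of subsets of width at
most $\tau$ that cover $\Phi_{n,2d}$. This is a form of the $L^1(\mu)$
bracketing number. Appendix B proves the following bound.

\begin{proposition}\label{P.cover}
For every $\mu$ and every $0<\tau\le\mathcal C_n$,
$$
  \log\mathcal N(\tau,\mu)\le(d+1)(3n)^d
     \log\frac{3(d+1)(6n)^d\,\mathcal C_n}{\tau}.
$$
\end{proposition}

The bound does not involve $\sigma$, $\mathcal B_n$ or $\Xi_n$.

\section{Learning Rate Analysis}\label{Sec.Rate}

\subsection{Algorithm and assumptions}

Let $z_i=(x_i,y_i)$, $1\le i\le m$, be independent samples from a
Borel probability measure $\rho$ on $\mathbb I^d\times[-M,M]$. Denote
by $\rho_X$ the law of $x$, by $\|\cdot\|_\rho$ the norm of
$L^2(\rho_X)$, and by $f_\rho(x)=\mathbf E[y\,|\,x]\in[-M,M]$ the
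regression function. Put
$$
  \mathcal E(f)=\mathbf E(f(x)-y)^2,\quad
  \mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
Expanding the square gives
\begin{equation}\label{excess}
   \mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2 .
\end{equation}
The estimator is $\pi_Mf_{D,n}$, where
$\pi_Mf=\max\{-M,\min\{f,M\}\}$ and
\begin{equation}\label{ERM}
   f_{D,n}\in\arg\min_{f\in\Phi_{n,2d}}\mathcal E_D(f).
\end{equation}
Our bounds hold for all minimizers simultaneously. A minimizer exists
if $\sigma$ is continuous, because the first layer has finitely many
patterns on the sample and the other parameters range over a compact
set.

We number the assumptions as in \cite{Lin}. Set $\theta:=s/N^d$, with
$\theta:=1$ when no sparseness is assumed.

\begin{assumption}\label{A1}
The function $\sigma$ takes values in $[0,1]$.
\end{assumption}

\begin{assumption}\label{A2}
$f_\rho\in Lip^{(r,c_0)}$.
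\end{assumption}

\begin{assumption}\label{A3}
$f_\rho\in Lip^{(N,s,r,c_0)}$.
\end{assumption}

\begin{assumption}\label{A4}
$\|f\|_\rho\le c_1\|f\|_{L^2(\mathbb I^d)}$ for all
$f\in L^2(\mathbb I^d)$.
\end{assumption}

\begin{assumption}\label{A5}
$\mathcal C_n\ge M$ and $\Xi_n\ge2L$, where $L$ satisfies (\ref{L})
with $\varepsilon=n^{-r-d}\sqrt\theta$.
\end{assumption}

Assumptions \ref{A1} and \ref{A5} are weaker than their counterparts
in \cite{Lin}. There $\sigma$ must be non-decreasing,
$C_\sigma$-Lipschitz and have limits $0$ and $1$ at $\mp\infty$, and
$\mathcal B_n\ge2d$ is also required.

\subsection{Learning rate analysis}

The following results are proved in Appendix C. The first uses
smoothness only and allows any $\rho_X$.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A5} hold with
$n=\lfloor m^{1/(2r+d)}\rfloor$. For each $0<\delta<1$, with
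probability at least $1-\delta$,
$$
  \mathcal E(\pi_Mf_{D,n})-\mathcal E(f_\rho)
  \le Cm^{-\frac{2r}{2r+d}}\log\frac{2m\mathcal C_n}M\,\log\frac2\delta,
$$
where $C$ depends only on $d,r,c_0,M$.
\end{theorem}

The second is the main theorem.

\begin{theorem}\label{T2}
Suppose that $m\ge N^d/s$ and that Assumptions \ref{A1}, \ref{A3},
\ref{A4} and \ref{A5} hold with
$n=\lfloor(ms/N^d)^{1/(2r+d)}\rfloor$. For each $0<\delta<1$, with
probability at least $1-\delta$,
\begin{align*}
  &\mathcal E(\pi_Mf_{D,n})-\mathcal E(f_\rho)\\
  &\quad\le C'm^{-\frac{2r}{2r+d}}\left(\frac s{N^d}\right)^{\frac d{2r+d}}
     \log\frac{2m\mathcal C_n}M\,\log\frac2\delta,
\end{align*}
where $C'$ depends only on $d,r,c_0,c_1,M$.
\end{theorem}

These contain Theorems 1 and 2 of \cite{Lin}.

\begin{corollary}\label{Cor}
Suppose in addition, as in \cite{Lin}, that $\sigma$ is
$C_\sigma$-Lipschitz, that $\mathcal B_n\ge2d$ and, for Theorem
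\ref{T2}, that $m\ge4^{2r+d}N^{2r+2d}/s$. Then both theorems hold with
$\max\{1,\log(\mathcal B_n\mathcal C_n\Xi_nm)\}$ in place of
$\log(2m\mathcal C_n/M)$, with constants that also depend on
$C_\sigma$.
\end{corollary}

The upper bounds in expectation in \cite{Lin} follow as well, for any
measurable choice of minimizer. Indeed, if $\xi\le B\log(2/\delta)$
with probability at least $1-\delta$ for every $\delta$, then
$\mathbf E\xi\le B\int_0^\infty\min\{1,2e^{-t}\}\,dt=(1+\log2)B$.

We have made two necessary corrections to the printed statements of
\cite{Lin}. First, the logarithm is read as at least $1$, since
otherwise the bound can be negative. This affects only boundedly many
$m$.

Second, the exponent in the choice of $n$ is printed there with
numerator $d$ instead of $1$, and sometimes with $s$ for $r$. The
proof of Theorem 1 in \cite{Lin} uses numerator $1$, and with that
numerator the condition $m\ge4^{2r+d}N^{2r+2d}/s$ says exactly that
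$n\ge4N$, as the argument there requires. With numerator $d$ the
statements are false. To see this, take $d=3$ and $r=s=N=1$, so that
$n^d\ge2m$ for large $m$. Let $x$ be uniform, let $y$ be independent
of $x$ and uniform on $\{0,M\}$, and let $\sigma$ be a ramp satisfying
(\ref{L}) with $\varepsilon=0$. By (\ref{neuron}), two neurons produce
$y_i$ times the indicator of a thin slab around $x_i$. So, almost
surely, some net interpolates the data and takes only the values $0$
and $M$. Its error is $M^2/4$.

\section{Related Work and Discussions}\label{Sec.Related}

The nets, the estimator and the rates are due to Lin \cite{Lin}. His
proof uses six propositions and nine lemmas. Five of the lemmas are
imported: three on VC dimension, Bernstein's inequality and a uniform
ratio inequality. The present proof uses three propositions and one
lemma, and imports none.

Two steps in the arXiv version of \cite{Lin} also need repair. The
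first is the use of covering numbers in the uniform norm. By
(\ref{neuron}), the nets $MN_a$, $a\in\mathbb I^d$, lie at mutual
uniform distance at least $M(1-2\varepsilon)$, so these numbers are
infinite at small scales. (Appendix B there bounds uniform covering
numbers by $L^1$ ones, but the inequality goes the other way.) The
second is that the neuron built there for a cube has a bias of order
$L$, while only $\mathcal B_n\ge2d$ is assumed. The approximant is
thus not shown to lie in $\Phi_{n,2d}$. Propositions \ref{P.cover} and
\ref{P.approx} avoid these two problems.

We know of no other proof for this hypothesis space. The textbook way
to repair the first step would use empirical covering numbers, through
\cite[Theorems 9.4 and 11.4]{Gyorfi}. That route rests on VC theory,
symmetrization and chaining, and it still needs an admissible
approximant. Appendix B and Lemma \ref{Lem} replace all of that
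machinery. Our constants grow exponentially with $d$, as do those in
\cite{Lin}.

Later work treats other estimators. Chui, Lin, Zhang and Zhou
\cite{Chui2019} obtained the same rate, up to a logarithmic factor,
for ERM on deep ReLU nets and all orders of smoothness. They also
proved a matching lower bound for uniform $\rho_X$ and large $m$. Liu,
Wang and Lin \cite{Liu} gave a constructive ReLU estimator for
spatially sparse functions. Kong, Chen, Langer and Schmidt-Hieber
\cite{Kong} derived VC bounds and regression rates for deep Heaviside
networks.

Our tools are classical. The use of a second-layer neuron as a
conjunction of first-layer tests appears in
\cite{Blum,Chui1994,Lin}. Mixed differences and orthant expansions, as
in Proposition \ref{P.step}, belong to the theory of Hardy--Krause
variation. They were used in regression by Benkeser and van der Laan
\cite{Benkeser} and by Fang, Guntuboyina and Sen \cite{Fang}. Grouping
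thresholds by quantiles is the device behind the Glivenko--Cantelli
theorem \cite[Chapter 19]{Vaart}. Lemma \ref{Lem} is a version of the
Cram\'er--Chernoff analysis of ERM on a finite class
\cite{Barron,Mehta}, applied to an upper envelope as in likelihood
theory \cite{Wong,Zhang}. What we add is the reduction of
$\Phi_{n,2d}$ to orthants in both directions, together with an
approximation that respects the zeros of the target. With these, the
elementary tools suffice.

\section{Conclusion}\label{Sec.Concl}

The nets in $\Phi_{n,2d}$ behave like combinations of about $n^d$
orthant indicators. This gives a squared approximation error of order
$n^{-2r}s/N^d$ and a sample error of order $n^d/m$, up to a logarithm.
Balancing the two proves Lin's rates. The second activation function
enters only through its boundedness and its limits at infinity.

\section*{Appendix A: Proofs of Propositions \ref{P.step} and \ref{P.approx}}

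\begin{IEEEproof}[Proof of Proposition \ref{P.step}]
For a function $\phi$ on $T$, put
$\Delta_\ell\phi(a)=\phi(a)-\phi(a')$, where $a'$ is the neighbor of
$a$ with smaller $\ell$-th coordinate. If $a^{(\ell)}=0$, put
$\Delta_\ell\phi(a)=\phi(a)$. These operators commute. Let
$u_a=\Delta_1\cdots\Delta_dv(a)$. Telescoping in each coordinate gives
$$
   \sum_{a\in T}u_aH_a(x)=\sum_{a\in T,\ a\le x}u_a=v([x])=v(x).
$$
Clearly $u_0=v(0)$. If $a^{(\ell)}\ne0$, apply $\Delta_\ell$ first. On
the slice $\{p\in T:p^{(\ell)}=a^{(\ell)}\}$, each value of
$\Delta_\ell v$ is a difference of values of $v$ at neighbors. The
other $d-1$ operators act within this slice, and each at most doubles
the maximum modulus.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P.approx}]
If $C_0n^{-r}\ge M$, take $h=0$. Otherwise let
$T=\{0,\frac1n,\dots,\frac{n-1}n\}^d$. In each cell choose a point,
taking a zero of $f$ if the cell contains one. Let $v$ be the step
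function that agrees with $f$ at the chosen points. Then $|v|\le M$,
and $v$ vanishes wherever $f$ does.

Points in the same cell or in neighboring cells are within distance
$2\sqrt d/n$. Hence $|f-v|\le C_0n^{-r}\chi_{\{f\ne0\}}$, and
Proposition \ref{P.step} gives $v=\sum_{a\in T}u_aH_a$ with
$|u_0|\le M$ and $|u_a|\le C_0n^{-r}<M$ for $a\ne0$. So
$h=\sum_{a\in T}u_aN_a$ belongs to $\Phi_{n,2d}$. By (\ref{neuron}),
$|h-v|\le Mn^d\varepsilon$, and both claims follow.
\end{IEEEproof}

\section*{Appendix B: Proof of Proposition \ref{P.cover}}

\begin{IEEEproof}
Put $K=(3n)^d$, $U=2^d\mathcal C_n$ and $q=\lceil(d+1)KU/\tau\rceil$.
The $j$-th summand of (\ref{net}) is bounded by $\mathcal C_n$ and is
a step function on the grid with
$T_\ell=\{0,-\beta_{j,\ell},-\gamma_{j,\ell}\}\cap[0,1]$. This grid
has at most $3^d$ points. By Proposition \ref{P.step}, adding zero
terms if needed, we can fix for each $g\in\Phi_{n,2d}$ a
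representation
$$
   g=\sum_{k=1}^Ku_kH_{a_k},\qquad |u_k|\le U .
$$

Let $V_\ell(t)=\{x\in\mathbb I^d:x^{(\ell)}\ge t\}$, and call
$\lfloor q\mu(V_\ell(t))\rfloor$ the \emph{level} of this set. Fix
$\ell$ and a level $i$ that occurs. The sets $V_\ell(t)$ of level $i$
are nested. Their union and their intersection are monotone limits of
sequences of them, so both have measure in $[i/q,(i+1)/q]$. The union
minus the intersection is therefore a set $J_{\ell,i}$ with
$\mu(J_{\ell,i})\le1/q$, outside which all these sets coincide.

Label $g$ by the integers $\lfloor qu_k/U\rfloor$ and the levels
$i_{k,\ell}$ of $V_\ell(a_k^{(\ell)})$, for $k\le K$ and $\ell\le d$.
Note that $H_a$ is the indicator of $\bigcap_\ell V_\ell(a^{(\ell)})$.
So if $g$ and $g'=\sum_ku'_kH_{a'_k}$ have the same label, then
\begin{align*}
  |g-g'|&\le\sum_{k=1}^K\big(|u_k-u'_k|+U|H_{a_k}-H_{a'_k}|\big)\\
   &\le U\sum_{k=1}^K\Big(\frac1q+\sum_{\ell=1}^d
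        \chi_{J_{\ell,i_{k,\ell}}}\Big)=:w .
\end{align*}
The function $w$ depends only on the label, and
$\int w\,d\mu\le(d+1)KU/q\le\tau$. A label consists of $(d+1)K$
integers in $[-q,q]$, so $\mathcal N(\tau,\mu)\le(2q+1)^{(d+1)K}$.
Finally, $\tau\le\mathcal C_n$ gives $(d+1)KU/\tau\ge3$, and hence
$2q+1\le3(d+1)KU/\tau$.
\end{IEEEproof}

\section*{Appendix C: Deriving Learning Rates}

\subsection*{A. An oracle inequality}

\begin{lemma}\label{Lem}
Fix $h\in\Phi_{n,2d}$ with $|h|\le2M$, and let
$\mathcal N=\mathcal N(M/m,\rho_X)$. With probability at least
$1-\delta$, every $g\in\Phi_{n,2d}$ with
$\mathcal E_D(g)\le\mathcal E_D(h)$ satisfies
\begin{equation}\label{oracle}
  \|\pi_Mg-f_\rho\|_\rho^2\le3\|h-f_\rho\|_\rho^2
    +\frac{200M^2}m\log\frac{e\mathcal N}\delta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Dividing $y$ and all functions by $M$, we may assume $M=1$. Put
$A=\|h-f_\rho\|_\rho^2$, $R_g=\|\pi_1g-f_\rho\|_\rho^2$ and
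\begin{align*}
  Z_g(x,y)&=(h(x)-y)^2-(\pi_1g(x)-y)^2\\
     &=(h(x)-\pi_1g(x))\,(h(x)+\pi_1g(x)-2y).
\end{align*}
Then $|Z_g|\le9$, $\mathbf EZ_g=A-R_g$ by (\ref{excess}), and
$$
   \mathbf EZ_g^2\le25\|h-\pi_1g\|_\rho^2\le50(A+R_g).
$$
Since $e^t\le1+t+t^2$ for $|t|\le1$,
\begin{equation}\label{mgf}
   \mathbf Ee^{Z_g/100}\le1+\frac{3A-R_g}{200}.
\end{equation}

Cover $\Phi_{n,2d}$ by $\mathcal N$ subsets of width at most $1/m$.
Let $P$ be one of them that contains a net violating (\ref{oracle}).
Fix such a net $g$, let $w$ be the function in the definition of the
width of $P$, and set
$$
    W=e^{Z_g/100}+w .
$$
None of these choices depends on the sample. For $g'\in P$ we have
$|Z_{g'}-Z_g|\le4w$, and $e^{t/100}$ has derivative less than $1/4$
for $t\le9$. Hence $e^{Z_{g'}/100}\le W$.

Suppose that some $g'\in P$ has $\mathcal E_D(g')\le\mathcal E_D(h)$.
Since $|y_i|\le1$, applying $\pi_1$ does not increase $\mathcal E_D$.
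So $\sum_iZ_{g'}(z_i)\ge0$, and therefore $\prod_iW(z_i)\ge1$. By
Markov's inequality, independence and (\ref{mgf}), the last event has
probability at most
$$
  (\mathbf EW)^m\le\exp\Big(1+\frac{m(3A-R_g)}{200}\Big)
  \le\frac\delta{\mathcal N},
$$
because $g$ violates (\ref{oracle}). A union bound over the at most
$\mathcal N$ such sets $P$ proves the lemma.
\end{IEEEproof}

\subsection*{B. Learning rate analysis}

\begin{IEEEproof}[Proof of Theorems \ref{T1} and \ref{T2}]
In both cases $\rho_X\{f_\rho\ne0\}\le\kappa^2\theta$. For Theorem
\ref{T1} take $\kappa=\theta=1$. For Theorem \ref{T2} take
$\kappa=c_1$ and apply Assumption \ref{A4} to $\chi_S$.

Proposition \ref{P.approx} with $\varepsilon=n^{-r-d}\sqrt\theta$
gives $h\in\Phi_{n,2d}$ with $|h|\le2M$ and
$$
   \|h-f_\rho\|_\rho^2\le(C_0\kappa+M)^2\,\theta n^{-2r}.
$$
Since $n^d\le m$ and $\mathcal C_n\ge M$, Proposition \ref{P.cover}
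gives
$$
   \log\big(e\mathcal N(M/m,\rho_X)\big)
     \le C_d\,n^d\log\frac{2m\mathcal C_n}M,
$$
with $C_d$ depending only on $d$. By Lemma \ref{Lem} and
(\ref{excess}), with probability at least $1-\delta$,
\begin{align*}
  &\mathcal E(\pi_Mf_{D,n})-\mathcal E(f_\rho)
    \le3(C_0\kappa+M)^2\,\theta n^{-2r}\\
  &\qquad+\frac{200M^2}m\Big(C_d\,n^d\log\frac{2m\mathcal C_n}M
      +\log\frac1\delta\Big).
\end{align*}
Let $\nu=(m\theta)^{1/(2r+d)}\ge1$. Then $\nu/2\le n\le\nu$ and
$$
  \frac1m\le\frac{\nu^d}m=\theta\nu^{-2r}
   =m^{-\frac{2r}{2r+d}}\,\theta^{\frac d{2r+d}} .
$$
Both $\log(2m\mathcal C_n/M)$ and $\log(2/\delta)$ are at least
$\log2$, so the two theorems follow.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{Cor}]
If $n\ge2$, then $\varepsilon\le2^{-r-1}$ and
$$
  C_\sigma\Xi_n\ge2LC_\sigma\ge\sigma(L)-\sigma(-L)\ge1-2^{-r}.
$$
As $\mathcal B_n\ge2$, we get
$$
  \frac{2m\mathcal C_n}M\le\frac{C_\sigma}{M(1-2^{-r})}\,
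     \mathcal B_n\mathcal C_n\Xi_nm,
$$
and it remains to take logarithms. The case $n=1$ occurs only in
Theorem \ref{T1}, with $m<2^{2r+d}$. There the trivial bound $4M^2$ on
the error suffices.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Barron}
A. R. Barron, ``Complexity regularization with application to
artificial neural networks,'' in \emph{Nonparametric Functional
Estimation and Related Topics}. Kluwer, 1991, pp. 561--576.

\bibitem{Benkeser}
D. Benkeser and M. van der Laan, ``The highly adaptive lasso
estimator,'' in \emph{Proc. IEEE Int. Conf. Data Science and Advanced
Analytics}, 2016, pp. 689--696.

\bibitem{Blum}
E. K. Blum and L. K. Li, ``Approximation theory and feedforward
networks,'' \emph{Neural Networks}, vol. 4, pp. 511--515, 1991.

\bibitem{Chui1994}
C. K. Chui, X. Li, and H. N. Mhaskar, ``Neural networks for localized
approximation,'' \emph{Math. Comp.}, vol. 63, pp. 607--623, 1994.

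\bibitem{Chui2019}
C. K. Chui, S.-B. Lin, B. Zhang, and D.-X. Zhou, ``Realization of
spatial sparseness by deep ReLU nets with massive data,''
arXiv:1912.07464, 2019.

\bibitem{Fang}
B. Fang, A. Guntuboyina, and B. Sen, ``Multivariate extensions of
isotonic regression and total variation denoising via entire
monotonicity and Hardy--Krause variation,'' arXiv:1903.01395, 2019.

\bibitem{Gyorfi}
L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk, \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{Kong}
I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber, ``On the
expressivity of deep Heaviside networks,'' arXiv:2505.00110, 2025.

\bibitem{Lin}
S.-B. Lin, ``Generalization and expressivity for deep nets,''
arXiv:1803.03772, 2018. All references are to this version.

\bibitem{Liu}
X. Liu, D. Wang, and S.-B. Lin, ``Construction of deep ReLU nets for
spatially sparse learning,'' \emph{IEEE Trans. Neural Netw. Learn.
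Syst.}, vol. 34, pp. 7746--7760, 2023.

\bibitem{Mehta}
N. A. Mehta and R. C. Williamson, ``From stochastic mixability to fast
rates,'' arXiv:1406.3781, 2014.

\bibitem{Vaart}
A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge Univ.
Press, 1998.

\bibitem{Wong}
W. H. Wong and X. Shen, ``Probability inequalities for likelihood
ratios and convergence rates of sieve MLEs,'' \emph{Ann. Statist.},
vol. 23, pp. 339--362, 1995.

\bibitem{Zhang}
T. Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis of
minimum information complexity density estimation,'' \emph{Ann.
Statist.}, vol. 34, pp. 2180--2210, 2006.

\end{thebibliography}

\end{document}
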